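# When does learning become storing? Learning curves of Dense Associative Memories under replica symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dense Associative Memory trained on $M$ noisy examples per archetype has, for large $M$, nearly the free energy of the network that stores the archetypes themselves. We ask how many examples are needed for the two networks to give the same output. For $N$ neurons at saturation, with or without a teacher, we prove that the answer is decided by replica symmetry. If the retrieval state is replica symmetric, a number of examples independent of $N$ achieves any prescribed accuracy. If the symmetry is broken, the mean square distance between the outputs stays on a plateau throughout $1\ll M\ll N$, and is of order $N/M$ afterwards. The height of the plateau is twice the gap between the mean of the Parisi measure and the bottom of its support. As a consequence, a committee of learning networks reconstructs the archetype strictly better than the network that stores it, and loses this advantage when given too many examples. No ansatz is made on the overlaps and no perturbation is added to the Hamiltonian.

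## 1 Introduction

The statistical mechanics of associative memory began with the Hopfield model [1] and its analysis by Amit, Gutfreund and Sompolinsky [2]. Replacing pairwise couplings by $P$-node ones gives Dense Associative Memories (DAM), which hold a number of patterns of order $N^{P-1}$ [3, 4]. Rigorous results at saturation include bounds on the glass transition of the dense model [5] and, recently, a formula for the free energy of the pairwise one [6].

The Hebbian prescription becomes a learning rule when the patterns, now called archetypes, are hidden and only corrupted examples are supplied [7, 8]. For dense networks, the supervised and unsupervised protocols were analysed at the replica symmetric (RS) level in [9]. Albanese, Alessandrelli, Annibale and Barra [10] carried the analysis to one step of replica symmetry breaking (RSB). They found that RSB leaves unchanged the number of examples needed for retrieval, and that the phase diagram of the storing network is recovered as $M\to\infty$. The corresponding convergence of free energies is discussed in [11].

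These results concern a few order parameters, such as the fraction of neurons that the network gets wrong. They do not say which neurons those are. We therefore ask: *how many examples does it take for the learning network to give the same output as the storing one?* For this question RSB changes the answer from order $1$ to order $N$.

The heuristic reason is that the pure states of an RSB phase differ in free energy by amounts of order one [12]. The sampling noise of the dataset shifts these free energies by amounts of order $\sqrt{N/M}$. As long as $M\ll N$, the noise selects the state.

This is a form of disorder chaos [13], and the closest rigorous results concern Gaussian spin glasses. Chatterjee proved chaos at zero field [14]. Chen proved it in a field, for a fixed correlation between the two disorders [15, 16], and Chen and Panchenko approached it through coupled overlap identities [17]. A link between RSB and instability of the whole Gibbs measure appears in [18]. Subag determined the onset of chaos in pure spherical models at low temperature [19], and Aronow and Lopatto recently treated overlap structure and temperature chaos in even Ising models [20]. In our problem the couplings are Hebbian, the retrieved archetype acts as a field, and the correlation between the two networks tends to one at an arbitrary rate.

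Our main tool is a sum rule relating the overlap of two different networks to the Parisi measure. We obtain it by tilting the two-replica version of Guerra's interpolation [21, 22]. The passage from energies to overlap identities follows Ghirlanda and Guerra [23] and [17]. The treatment of non-Gaussian disorder by approximate integration by parts follows Carmona and Hu [24].

Section 2 defines the networks, derives the learning curve and draws its consequences. Section 3 concludes. Appendix A shows that both RS and RSB retrieval states occur, and Appendix B contains the proofs of the lemmas.

## 2 Learning versus storing in dense associative memories

### 2.1 Model and definitions

Fix an even $P\ge4$, a dataset quality $r\in(0,1)$, and $\beta,\gamma>0$. Set $\beta'=2\beta/P!$ and let $K/N^{P-1}\to2\gamma/P!$. The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{-1,1\}^N$. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, $a\geq1$, where the $\chi$'s are independent signs of mean $r$. For vectors in $\mathbb R^N$ we write
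$$q(y,y')=\frac1N\sum_iy_iy_i',\qquad \|y\|^2=q(y,y),\qquad m_\mu(\sigma)=q(\xi^\mu,\sigma).$$

**Definition 1.** A network has Boltzmann factor $e^{H(\sigma)}$, with
$$H(\sigma)=\sum_{\mu=1}^KX_\mu(\sigma),\qquad X_\mu(\sigma)=\frac{\beta}{N^{P-1}}\sum_{|I|=P}T_I^\mu\prod_{i\in I}\sigma_i .$$
Given a set $A$ of $M$ example labels, the *storing*, *unsupervised* and *supervised* networks have, respectively,
$$T_I^\mu=\prod_{i\in I}\xi_i^\mu,\qquad T_I^\mu=\frac1{Mr^P}\sum_{a\in A}\prod_{i\in I}\eta_i^{\mu,a},\qquad T_I^\mu=\prod_{i\in I}\Big(\frac1{Mr}\sum_{a\in A}\eta_i^{\mu,a}\Big).$$
The last two are the *learning* networks.

**Remark 1.** These are the networks of [10], with our $\beta'$ equal to the rescaled inverse noise $\tilde\beta$ used there. Given the archetypes, the learned couplings are unbiased estimates of the stored ones. A direct computation gives $\mathbb ET^2=1+v$, where $T$ is any $T_I^\mu$ and
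$$v_{\rm unsup}=\frac{r^{-2P}-1}{M},\qquad v_{\rm sup}=\Big(1+\frac{r^{-2}-1}{M}\Big)^P-1.\tag{2.1}$$

As in [10], we study the retrieval of a single archetype.

**Definition 2.** Fix $m_0\in(0,1)$ and $\delta>0$ with $2^{P+1}\beta'\delta^{P-2}\le1$. The *retrieval state* $\omega$ is the probability measure proportional to $e^{H}$ on
$$\Omega=\{\sigma\in\{-1,1\}^N:\ m_1(\sigma)\ge m_0,\ |m_\mu(\sigma)|\le\delta\text{ for all }\mu\ge2\}.$$
The *output* of the network is the vector $\omega(\sigma)=(\omega(\sigma_i))_{i\le N}$ of mean activities.

The set $\Omega$ contains $\xi^1$ except with exponentially small probability. When it is empty, $\omega$ is the point mass at $\xi^1$.

**Definition 3.** Let $\nu(q)=bq^P$ with $b=\gamma\beta'^2/2$. For a probability measure $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve
$$\partial_q\Phi=-\tfrac12\nu''(q)\big[\partial_x^2\Phi+\zeta([0,q])(\partial_x\Phi)^2\big],\qquad\Phi(1,x)=\ln2\cosh x.$$
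Set
$$\mathcal P(\zeta,h)=\Phi_\zeta(0,h)-\frac12\int_0^1q\nu''(q)\zeta([0,q])\,dq,\qquad\mathcal P(h)=\min_\zeta\mathcal P(\zeta,h),$$
$$\psi(m)=\inf_h[\mathcal P(h)-hm],\qquad\mathcal A(m)=\frac{\beta'}2m^P+\psi(m).$$

Let $g$ be the Gaussian $P$-spin Hamiltonian with covariance $N\nu(q(\sigma,\tau))$. The Parisi formula [21, 22] states that $N^{-1}\mathbb E\ln\sum_\sigma e^{g(\sigma)+h\sum_i\sigma_i}\to\mathcal P(h)$. The functional is weakly continuous in $\zeta$ [21] and has a unique minimizer [25].

**Assumption 1.** $\mathcal A$ has a unique maximizer $\bar m$ on $[m_0,1]$, and $\bar m>m_0$.

This says that there is a retrieval solution, possibly metastable. Appendix A verifies it almost everywhere in an explicit region.

From now on $\bar h=\frac{\beta'P}{2}\bar m^{P-1}$, and $\zeta$ is the minimizer of $\mathcal P(\cdot,\bar h)$, called the Parisi measure. We put
$$q_*=\min\operatorname{supp}\zeta,\qquad\bar q=\int q\,d\zeta,\qquad\Delta=2(\bar q-q_*).$$
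The state is RS if $\zeta$ is a point mass, that is if $\Delta=0$, and RSB otherwise.

**Remark 2.** By Assumption 1 and the convexity of $m^P$, the concave function $\psi(m)+\bar hm$ has a local, hence global, maximum at $\bar m$. The convex function $\mathcal P$ is differentiable at $\bar h$, because the smooth function $\mathcal P(\zeta,\cdot)$ touches it from above there. Legendre duality then gives
$$\mathcal P'(\bar h)=\partial_x\Phi_\zeta(0,\bar h)=\bar m,\qquad\mathcal A(\bar m)=\frac{\beta'}2\bar m^P-\bar h\bar m+\mathcal P(\bar h).\tag{2.2}$$
Moreover $q_*\ge(\partial_x\Phi_\zeta(0,\bar h))^2=\bar m^2>0$ by [26, Lemma 3.9].

**Definition 4.** For two networks built on the same archetypes, with coefficients $T,T'$ and states $\omega,\omega'$, the *output distance* and the *coupling distance* are
$$\mathcal E=\mathbb E\|\omega(\sigma)-\omega'(\sigma)\|^2,\qquad d=1-\frac{(\mathbb E\,TT')^2}{\mathbb ET^2\;\mathbb ET'^2}.$$
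The *learning curve* $\mathcal E_N(M)$ is the output distance between a learning network and the storing one. For that pair $d=v/(1+v)\asymp1/M$.

### 2.2 Learning curves via Guerra's interpolation technique

Assumption 1 is in force. Unless stated otherwise, limits are taken as $N\to\infty$, and every learning network has $M=M_N\to\infty$, arbitrarily slowly, with $M\le N^k$ for some fixed $k$. The constants $c,C>0$ depend only on $P,r,\beta,\gamma,m_0$.

**Proposition 1.** *For any two networks with $Nd\to\infty$, the overlap between a sample of $\omega$ and a sample of $\omega'$ converges in probability to $q_*$, and $\mathcal E\to\Delta$.*

**Proposition 2.** *The following holds for both protocols.*

*(i) If the retrieval state is RS, then $\mathcal E_N(M)\to0$.*

*(ii) If it is RSB, then $\mathcal E_N(M)\to\Delta>0$ whenever $M/N\to0$. Moreover, whatever the behaviour of $M/N$, for all large $N$*
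$$c\min\{1,N/M\}\le\mathcal E_N(M)\le C\min\{1,N/M\}.$$

The proofs rest on three lemmas. Let $\langle\cdot\rangle$ be the average over independent samples $\sigma,\tilde\sigma$ of $\omega$ and $\tau,\tilde\tau$ of $\omega'$, and write $u=q(\sigma,\tau)$. The thermal fluctuations of $u$ due to each network are
$$D=\tfrac12\mathbb E\big\langle(u-q(\tilde\sigma,\tau))^2\big\rangle,\qquad D'=\tfrac12\mathbb E\big\langle(u-q(\sigma,\tilde\tau))^2\big\rangle.$$
We compare them with
$$\Gamma(u)=\int(u-q)_+^2\,d\zeta(q).$$
This function is convex and nondecreasing, and it is positive exactly when $u>q_*$.

**Lemma 1 (sum rules).** *For any two networks, possibly equal,*
$$\mathbb E\langle|m_1(\sigma)-\bar m|\rangle\to0,\qquad\mathbb E\langle(q_*-u)_+\rangle\to0,\tag{2.3}$$
$$\mathbb E\langle q(\sigma,\tilde\sigma)\rangle\to\bar q,\tag{2.4}$$
$$D+D'=\mathbb E\langle\Gamma(u)\rangle+o(1).\tag{2.5}$$

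**Lemma 2.** *Suppose that $Nd\to\infty$, or that one network is learning and the other storing. Then*
$$D+D'\le C\sqrt{\mathcal E/(Nd)}+o(1).$$

**Lemma 3.** *If $\omega$ is a learning state and $\omega^0$ is the storing state, then $\mathbb E\|\omega-\omega^0\|_{TV}^2\le CN/M$ for large $N$.*

In words, (2.5) says that the two networks cannot overlap by more than $q_*$ unless their overlap fluctuates thermally. Lemma 2 says that the noise of the dataset suppresses those fluctuations. All three lemmas are proved in Appendix B.

*Proof of Proposition 1.* Expanding the square and applying (2.4) to each network,
$$\mathcal E=2\bar q-2\mathbb E\langle u\rangle+o(1).\tag{2.6}$$
By (2.5) and Lemma 2,
$$\mathbb E\langle\Gamma(u)\rangle\le C\sqrt{\mathcal E/(Nd)}+o(1).\tag{2.7}$$
Since $\mathcal E\le4$, the right side vanishes, so $(u-q_*)_+\to0$ in probability. Together with (2.3) this gives $u\to q_*$. Then (2.6) gives $\mathcal E\to\Delta$. ∎

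*Proof of Proposition 2.* By (2.3) and (2.6), $\limsup\mathcal E\le\Delta$, which proves (i).

In (ii), the plateau follows from Proposition 1 and $d\asymp1/M$. The upper bound follows from Lemma 3, because $\|\omega(\sigma)-\omega^0(\sigma)\|\le2\|\omega-\omega^0\|_{TV}$.

For the lower bound, there is nothing to prove if $\mathcal E\ge\Delta/2$. Otherwise (2.6) gives $\mathbb E\langle u\rangle\ge q_*+\Delta/5$ for large $N$. By Jensen's inequality the left side of (2.7) is then at least $\Gamma(q_*+\Delta/5)>0$. For this pair (2.7) holds without any condition on $Nd$, so $\mathcal E\ge cN/M$. ∎

### 2.3 Results

The plateau appears for any number of RSB steps, finite or infinite. If $\zeta=\theta\delta_{\bar q_1}+(1-\theta)\delta_{\bar q_2}$, as assumed in [10], its height is
$$\Delta=2(1-\theta)(\bar q_2-\bar q_1).$$
A teacher changes neither the height of the plateau nor the order of its length. Proposition 1 also compares learning networks with each other.

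**Corollary 1.** *The output distance tends to $\Delta$ for each of the following pairs.*

*(a) The same protocol on two disjoint sets of $M$ examples per archetype, if $M/N\to0$.*

*(b) The two protocols on the same $M$ examples, if $M/N\to0$.*

*(c) One network before and after receiving one more example per archetype, if $M/\sqrt N\to0$.*

*Proof.* In (a), $\mathbb E\,TT'=1$, so $d=1-(1+v)^{-2}\asymp1/M$. In (b) and (c), let $T'$ belong to the supervised network and to the larger dataset, respectively. Direct computation gives $\mathbb E\,TT'=\mathbb ET'^2=1+v'$, so $d=(v-v')/(1+v)$. By (2.1), in (b) we have $Md\to r^{-2P}-1-P(r^{-2}-1)>0$, and in (c) we have $d\asymp M^{-2}$. ∎

Unstable predictors can be improved by averaging [27]. Here the gain can be computed exactly.

**Corollary 2.** *The reconstruction error $\mathbb E\|\omega^0(\sigma)-\xi^1\|^2$ of the storing network tends to $\mathcal L=1-2\bar m+\bar q$. Train a fixed number $n$ of networks, with the same protocol, on disjoint sets of $M$ examples per archetype. Then*
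$$\mathbb E\Big\|\frac1n\sum_{l=1}^n\omega_l(\sigma)-\xi^1\Big\|^2\longrightarrow\begin{cases}\mathcal L-\big(1-\frac1n\big)\frac\Delta2&\text{if }M/N\to0,\\[2pt] \mathcal L&\text{if }M/N\to\infty.\end{cases}$$

*Proof.* Expand the squares. By (2.3) and (2.4), each output has mean overlap $\bar m+o(1)$ with $\xi^1$ and mean squared norm $\bar q+o(1)$. The mean overlap of two different outputs tends to $q_*$ in the first regime, by Corollary 1(a) and (2.6). It tends to $\bar q$ in the second, by Lemma 3. ∎

Thus, in an RSB state, a committee that has never seen the archetype outperforms the network that stores it. The advantage disappears for $M\gg N$, when all members give the same output.

#### 2.3.1 Limiting cases: $M\to\infty$ and $N\to\infty$

**Corollary 3.** *We have $\lim_{M\to\infty}\mathcal E_N(M)=0$ for every $N$, while*
$$\lim_{M\to\infty}\limsup_{N\to\infty}|\mathcal E_N(M)-\Delta|=0.$$
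*Hence the large-dataset and thermodynamic limits commute if and only if the retrieval state is RS.*

*Proof.* The first statement follows from the law of large numbers for the couplings. If the second failed, a diagonal choice would give a sequence $M_N\to\infty$ with $M_N/N\to0$ that violates Proposition 1. ∎

## 3 Conclusions and outlooks

The Mattis magnetization of a learning DAM approaches its storing value as soon as $M\to\infty$, whether or not replica symmetry is broken. This agrees with [10]. The output behaves differently: in an RSB state it stays at distance $\Delta$ from the output of the storing network until $M$ is of order $N$. By Corollary 1(a), $\Delta$ can be measured by training two networks on independent datasets, without knowing the archetypes.

We have not determined the crossover function at $M\asymp N$, nor the constant in the $N/M$ tail, where the two protocols should differ. The proofs also leave open the cases of zero temperature, odd $P$, and $P=2$.

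## Appendix A. Instability of the RS solution in the retrieval state

**Proposition 3.** *(i) Assumption 1 holds for almost every $(\beta,\gamma)$ such that*
$$\frac{\beta'}2(1-m_0^P)>\ln2+\beta'\sqrt{\gamma\ln2}.$$

*(ii) Under Assumption 1, the state is RS if $P(P-1)\gamma\beta'^2<2$. For fixed $\gamma$ and $m_0$, it is RSB when $\beta$ is large enough.*

In particular, each of the two cases of Proposition 2 occurs on a set of parameters of positive measure.

*Proof.* (i) Keeping one configuration gives $\mathcal P(h)\ge h$, so $\mathcal A(1)\ge\beta'/2$. The bound on a maximum of $2^N$ Gaussian variables gives $\psi(m_0)\le\mathcal P(0)\le\ln2+\sqrt{2b\ln2}$. Hence $\mathcal A(m_0)<\mathcal A(1)$ in the stated region.

A maximizer exists because $\mathcal A$ is upper semicontinuous. At fixed $b$, the function $\max\mathcal A$ is convex in $\beta'$, and each maximizer $m$ supplies the subgradient $m^P/2$. The maximizer is therefore unique except for countably many $\beta'$.

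(ii) The Parisi measure is a point mass when $\nu''(1)<1$ [26, Remark 1.5], which is the first claim. If $\zeta=\delta_q$, then the de Almeida–Thouless condition holds [26, Proposition 1.1]:
$$\nu''(q)\,\mathbb E\cosh^{-4}\big(\bar h+Y\sqrt{\nu'(q)}\big)\le1,\qquad Y\sim\mathcal N(0,1).$$
By Remark 2, $q\ge m_0^2$, so $\nu'(q)$ and $\nu''(q)$ are of order $\beta'^2$. Since $0\le\bar h\le P\beta'/2$, the argument of $\cosh$ lies in $[-1,1]$ with probability of order $1/\beta'$. The left side is thus at least of order $\beta'$, and the condition fails for large $\beta'$. ∎

## Appendix B. Proofs

### B.1 Single-class estimates

By a gauge transformation we take $\xi^1=(1,\dots,1)$, and we write $m=m_1$. *Class* $\mu$ consists of archetype $\mu$ and all its examples. Sums over $\mu$ run from $2$ to $K$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. We set
$$w=N^{2-P},\qquad\kappa=N^{-1/2},$$
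so that $Kw\le CN$. A superscript $0$ refers to the storing network.

**Covariances.** Realize $g(y)=\sqrt b\,N^{(1-P)/2}\sum g_{i_1\dots i_P}y_{i_1}\cdots y_{i_P}$ with independent standard Gaussian coefficients. Extend $g$ and $X_\mu$ to symmetric multilinear forms of tuples $\mathbf y=(y^1,\dots,y^P)$, whose entries will always be bounded by a constant. For $\mu\ge2$, coefficients with different $I$ are centred and uncorrelated. Hence
$$\mathbb EX_\mu(\mathbf y)X'_\mu(\mathbf y')=\mathbb E[TT']\,\mathcal C(\mathbf y,\mathbf y'),\qquad(K-1)\,\mathcal C(\mathbf y,\mathbf y')=\mathbb Eg(\mathbf y)g(\mathbf y')+o(N).\tag{B.1}$$
Here $\mathcal C=O(w)$ is the covariance of $X^0_\mu$, and $\mathbb E[TT']\to1$. The error is uniform, since terms with repeated indices form a fraction $O(1/N)$ of the total.

**Truncation.** Given the $\chi$'s, $X_\mu(\mathbf y)$ is a polynomial of degree $P$ in uniform signs, with $L^2$ norm at most $C\sqrt w\le C/N$. By Bonami's hypercontractive inequality, each of its $L^j$ norms is $O(1/N)$. Let $\hat X_\mu$ be $X_\mu$ clipped to $[-\kappa,\kappa]$. Then $\mathbb P(\hat X_\mu\ne X_\mu)$ and $\mathbb E(\hat X_\mu-X_\mu)^2$ are negligible, uniformly in the argument.

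Put $z_a=q(\eta^{\mu,a}/r-\xi^\mu,\sigma)$, or $z_a=0$ for the storing network. Up to $O(1)$, $X_\mu(\sigma)$ equals
$$\frac{\beta'N}{2M}\sum_a(m_\mu+z_a)^P\quad\text{(unsupervised)},\qquad\frac{\beta'N}2\Big(m_\mu+\frac1M\sum_az_a\Big)^P\quad\text{(supervised)}.\tag{B.2}$$
By convexity, the bound $|z_a|\le2/r$ and the choice of $\delta$, on $\{|m_\mu|\le\delta\}$ we have
$$2X_\mu\le C+\tfrac14Nm_\mu^2+\frac CM\sum_aNz_a^2.$$
Now $\mathbb Ee^{Nm_\mu^2/4}\le\sqrt2$. Given $\xi^\mu$, the $z_a$ are independent and $\mathbb Ee^{r^2Nz_a^2/4}\le\sqrt2$. For large $M$, Jensen's inequality gives $\mathbb Ee^{CNz_a^2/M}\le e^{C'/M}$. Therefore
$$\max_\sigma\mathbb E\big[e^{2X_\mu(\sigma)}\mathbf 1_{|m_\mu(\sigma)|\le\delta}\big]\le C.\tag{B.3}$$

Let $\hat\omega$ be proportional to $\exp(X_1+\sum_\mu\hat X_\mu)$ on $\{m\ge m_0\}$. We claim that $\mathbb E\|\omega-\hat\omega\|_{TV}$ is negligible.

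Call $\sigma$ *$\mu$-bad* if $|m_\mu|>\delta$ or $|X_\mu|>\kappa$. This has probability at most a negligible $p_N$. Each of $\omega,\hat\omega$ is obtained by reweighting a measure $\omega_-$, independent of class $\mu$, with a factor $\mathcal B$ that depends only on that class. We have $\mathcal B\ge e^{-1}$ off the bad set, and $\mathbb E\mathcal B(\sigma)^2\le C$ by (B.3) or by clipping. The mass of the bad set is therefore at most
$$\mathbf 1\{\omega_-({\rm bad})>1/2\}+2e\,\omega_-(\mathcal B\mathbf 1_{\rm bad}),$$
whose mean is at most $2p_N+C\sqrt{p_N}$. The two measures coincide when conditioned on $\sigma$ being bad for no $\mu$, so summing over $\mu$ proves the claim.

Since $M\le N^k$, negligible errors do not affect Lemmas 1–3. **From now on $H=X_1+\sum_\mu\hat X_\mu$ and $\omega=\hat\omega$.** Removing one class $\mu\geq2$ then changes $\omega$ by a density $1+O(\kappa)$.

**The signal.** Let $\mathsf Z$ be the $M\times N$ matrix with entries $\chi_i^{1,a}/r-1$. For $\mu=1$ and every $\sigma$,
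$$\frac1M\sum_az_a^2\le\frac{\|\mathsf Z\mathsf Z^\top\|_{HS}}{MN},\qquad\mathbb E\|\mathsf Z\mathsf Z^\top\|_{HS}^2\le C(MN^2+M^2N).$$
Thus (B.2) gives
$$\mathbb E\max_\sigma\Big|X_1(\sigma)-\frac{\beta'N}2m(\sigma)^P\Big|=o(N).\tag{B.4}$$

For a random function $V$ on a finite set, write $|V|_2=\max_x(\mathbb EV(x)^2)^{1/2}$.

**Lemma 4 (integration by parts).** *Let $\omega_-$ be a random probability measure on a finite set and $f$ a random function on it. Let $(U,U^\circ,V)$ be random functions independent of $(\omega_-,f)$, with $|U|,|U^\circ|\le C\kappa$ and $\mathbb E[V(x)\mid U^\circ]=0$. Let $\langle\cdot\rangle$ average over independent samples $x,\tilde x$ of the measure proportional to $e^U\omega_-$. Put $\mathsf c(x,\tilde x)=\mathbb EV(x)U(\tilde x)$. Then*
$$\big|\mathbb E\langle fV\rangle-\mathbb E\langle f(x)[\mathsf c(x,x)-\mathsf c(x,\tilde x)]\rangle\big|\le C\kappa\,|V|_2\,|U-U^\circ|_2\,\mathbb E\langle|f|\rangle.$$

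*Proof.* Put $W=U-U^\circ$, and let $\langle\cdot\rangle_t$ correspond to $U^\circ+tW$. Then $\mathbb E\langle fV\rangle_0=0$ and
$$\partial_t\langle fV\rangle_t=\langle f(x)V(x)[W(x)-W(\tilde x)]\rangle_t.$$
All these measures have density $1+O(\kappa)$ with respect to $\omega_-$. Replacing $\langle\cdot\rangle_t$ by $\omega_-^{\otimes2}$ therefore costs at most the stated error. We can then average over $(V,W)$, using $\mathbb EV(x)W(\tilde x)=\mathsf c(x,\tilde x)$. Since $|\mathsf c|\le|V|_2|W|_2$, returning from $\omega_-^{\otimes2}$ to $\langle\cdot\rangle$ costs the same error. ∎

Let $S\subset\{m\ge m_0\}^2$ be a nonempty deterministic set of pairs $x=(\sigma,\tau)$. Let $\mathbf y(x)$ and $\Theta(u)$ be deterministic, and let $|\lambda|\le1$. Put $B(x)=\sum_\mu\hat X_\mu(\mathbf y(x))$ and $\mathcal X(x)=g(\sigma)+g(\tau)+\lambda g(\mathbf y(x))$. Define
$$F_\lambda(S)=\frac1N\ln\sum_{x\in S}e^{H(\sigma)+H'(\tau)+\lambda B(x)-\lambda N\Theta(u)},$$
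$$\phi_\lambda(S)=\frac1N\mathbb E\ln\sum_{x\in S}e^{\frac{\beta'N}2[m(\sigma)^P+m(\tau)^P]+\mathcal X(x)-\lambda N\Theta(u)}.$$

**Lemma 5 (Gaussian comparison).** $\mathbb E|F_\lambda(S)-\phi_\lambda(S)|\to0$.

*Proof.* By (B.4) we may replace each signal term by $\beta'Nm^P/2$. Let $U_\mu(x)$ be the contribution of class $\mu$ to the exponent, centred at negligible cost. Interpolate with $\sqrt t\sum_\mu U_\mu+\sqrt{1-t}\,\mathcal X$.

Apply Lemma 4 with $f=1$, $V=U_\mu$, $U=\sqrt t\,U_\mu$ and $U^\circ=0$, and apply Gaussian integration by parts to $\mathcal X$. By (B.1), the $t$-derivative of the mean log-partition function is $o(N)+O(K\kappa w)=o(N)$, uniformly in $t$.

Removing class $\mu$ changes the log-partition function by $\ln\omega_-(e^{U_\mu})$, whose second moment is $O(w)$. By the Efron–Stein inequality, the variance of the log-partition function is $O(N)$. ∎

### B.2 Proof of Lemma 1

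We use repeatedly that Gaussian log-partition functions, restricted or not, are sub-Gaussian with variance parameter $O(N)$.

**Step 1: localization.** For $0<\varepsilon<\min(\bar m-m_0,q_*/2)$ let
$$S_\varepsilon=\{(\sigma,\tau):\ |m(\sigma)-\bar m|\le\varepsilon,\ |m(\tau)-\bar m|\le\varepsilon,\ u\ge q_*-\varepsilon\},$$
and let $S_\varepsilon^c$ be its complement in $\{m\ge m_0\}^2$. We claim that
$$\liminf\phi_0(S_\varepsilon)\ge2\mathcal A(\bar m)>\limsup\phi_0(S_\varepsilon^c).\tag{B.5}$$

Let $G$ be proportional to $e^{g+\bar hNm}$ on the whole cube. By (2.2) and concentration, $m\to\bar m$ in probability under $G$. Talagrand's positivity theorem (see [16, Theorem 7]) states that, for even $\nu$ and $\bar h\ne0$,
$$\mathbb EG^{\otimes2}(u\le q_*-\varepsilon)\le C_\varepsilon e^{-N/C_\varepsilon}.\tag{B.6}$$
Thus $G^{\otimes2}(S_{\varepsilon'})\to1$ in probability for every $\varepsilon'\le\varepsilon$. By (2.2),
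$$\frac{\beta'}2m^P=\bar hm+\mathcal A(\bar m)-\mathcal P(\bar h)+O(|m-\bar m|).\tag{B.7}$$
Hence $\liminf\phi_0(S_\varepsilon)\ge2\mathcal A(\bar m)-C\varepsilon'$. Letting $\varepsilon'\to0$ proves the first inequality in (B.5).

For the second, split $S^c_\varepsilon$ into two parts. Consider first the pairs with both magnetizations within $\varepsilon'$ of $\bar m$. By (B.6), (B.7) and Jensen's inequality, they contribute at most $2\mathcal A(\bar m)+C\varepsilon'-1/C_\varepsilon$ in the limit. This is less than $2\mathcal A(\bar m)$ for small $\varepsilon'$.

Next, for any $h$, the configurations with magnetization near a value $m$ contribute at most $\beta'm^P/2+\mathcal P(h)-hm$, up to an error that vanishes with the size of the neighbourhood. By a finite cover, a closed set of magnetizations contributes at most the maximum of $\mathcal A$ over that set. By Assumption 1, the remaining pairs also contribute less than $2\mathcal A(\bar m)$.

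This proves (B.5). Lemma 5 now gives $\mathbb E\langle\mathbf 1_{S_\varepsilon}\rangle\to1$, and (2.3) follows.

**Step 2: a tilted Guerra bound.** Let $y^\circ=\xi^1/\bar m$. We make one of two choices.

| | $\mathbf y(x)$ | $p_u(s,s')$ | $\Lambda(u)$ |
|---|---|---|---|
| I | $(\sigma-uy^\circ,\,y^\circ,\dots,y^\circ)$ | $s-u$ | $\bar q-u$ |
| II | $(\sigma-uy^\circ,\,\tau-uy^\circ,\,y^\circ,\dots,y^\circ)$ | $(s-u)(s'-u)$ | $\Gamma(u)$ |

In both cases $p_u(u,u)=0$ and
$$\Lambda(u)=\int_{q<u}p_u(q,q)\,d\zeta+\int_{q>u}[p_u(q,u)+p_u(u,q)]\,d\zeta.\tag{B.8}$$
Take a small $\lambda\ne0$, of either sign, and let $S=S_{\lambda^2}$. For any configuration $\tilde\sigma$ with $|m(\tilde\sigma)-\bar m|\le\lambda^2$,
$$\mathbb Eg(\mathbf y(x))g(\tilde\sigma)=Nb\prod_jq(y^j,\tilde\sigma)=Nb\big[p_u(q(\sigma,\tilde\sigma),q(\tau,\tilde\sigma))+O(\lambda^2)\big].\tag{B.9}$$
With $\Theta(u)=b[p_u(1,u)+p_u(u,1)-\Lambda(u)]$, we claim that
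$$\phi_\lambda(S)\le2\mathcal A(\bar m)+C\lambda^2+o(1).\tag{B.10}$$

The overlap takes at most $N+1$ values. By concentration and (B.7), it suffices to prove, for each nonempty slice $S(u)$ of $S$ at fixed overlap, that
$$\varphi_u:=\frac1N\mathbb E\ln\sum_{x\in S(u)}e^{\mathcal X(x)+\bar h\sum_i(\sigma_i+\tau_i)}\le2\mathcal P(\zeta,\bar h)+\lambda\Theta(u)+C\lambda^2.\tag{B.11}$$
We prove (B.11) for every finitely supported $\zeta$ on $[q_*,1]$ with an atom at $1$. Here $\Lambda$ is given by (B.8), and $C$ does not depend on $\zeta$, $u$ or $N$. The case of the Parisi measure follows by weak continuity.

As in Talagrand's coupled bound [22], define
$$\pi(q)=\begin{pmatrix}q&\min(q,u)\\ \min(q,u)&q\end{pmatrix},\qquad\tilde\zeta([0,q])=\begin{cases}\frac12\zeta([0,q])&q<u,\\ \zeta([0,q])&q\ge u.\end{cases}$$
Let $(\mathcal W_\alpha)$ be the Ruelle cascade whose overlap $\alpha\wedge\tilde\alpha$ has law $\tilde\zeta$, with $\alpha\wedge\alpha=1$. Take independent centred Gaussian fields $Y_0$ and $(Y_i^1,Y_i^2)$, $i\le N$, on its leaves, with
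$$\mathbb EY_i^j(\alpha)Y_i^l(\tilde\alpha)=\nu'(\pi_{jl}),\qquad\mathbb EY_0(\alpha)Y_0(\tilde\alpha)=\sum_{j,l}[\pi_{jl}\nu'(\pi_{jl})-\nu(\pi_{jl})],$$
where $\pi=\pi(\alpha\wedge\tilde\alpha)$. These fields exist because their covariances have positive semidefinite increments in $q$. Set
$$\varphi(t)=\frac1N\mathbb E\ln\sum_\alpha\mathcal W_\alpha\sum_{x\in S(u)}e^{\sqrt t[\mathcal X(x)+\sqrt NY_0(\alpha)]+\sqrt{1-t}\sum_i[Y_i^1(\alpha)\sigma_i+Y_i^2(\alpha)\tau_i]+\bar h\sum_i(\sigma_i+\tau_i)}.$$

We use two standard properties of cascades [28, Theorems 2.9 and 4.4]. Both apply when $Z(\alpha)$ is a function of the Gaussian increments along the path to $\alpha$.

1. $\mathbb E\ln\sum_\alpha\mathcal W_\alpha e^{Z(\alpha)}$ is obtained by applying $Z\mapsto\theta^{-1}\ln\mathbb Ee^{\theta Z}$ level by level, with $\theta=\tilde\zeta([0,q])$. When $\theta=0$ this is a plain expectation.
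2. Reweighting the cascade by $e^{Z(\alpha)}$ leaves the averaged law of $\alpha\wedge\tilde\alpha$ equal to $\tilde\zeta$.

At $t=0$, drop the constraint $x\in S(u)$, so that the sites decouple. Above $u$ the two fields have independent increments, and the recursion splits into two Parisi recursions. Below $u$ the fields coincide, and the halved parameter acts on $2\Phi_\zeta$. At $t=1$ the cascade factors out. The first property thus gives
$$\varphi(0)\le2\Phi_\zeta(0,\bar h),\qquad\varphi(1)=\varphi_u+\int_0^1q\nu''(q)\zeta([0,q])\,dq.\tag{B.12}$$

For two pairs $x,\tilde x$, let $Q$ be their $2\times2$ overlap matrix, with rows $\sigma,\tau$ and columns $\tilde\sigma,\tilde\tau$. Put
$$L(Q)=p_u(Q_{11},Q_{21})+p_u(Q_{12},Q_{22})+p_u(Q_{11},Q_{12})+p_u(Q_{21},Q_{22}).$$
Gaussian integration by parts and (B.9) give
$$\varphi'(t)=\tfrac12\Xi(\pi(1),\pi(1))-\tfrac12\mathbb E\big\langle\Xi(Q,\pi(\alpha\wedge\tilde\alpha))\big\rangle_t+O(\lambda^2),$$
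where $\langle\cdot\rangle_t$ is the two-replica average of the interpolating system and
$$\Xi(Q,\pi)=\sum_{j,l}\big[\nu(Q_{jl})-\nu(\pi_{jl})-\nu'(\pi_{jl})(Q_{jl}-\pi_{jl})\big]+\lambda bL(Q).$$

Each bracket equals $(Q_{jl}-\pi_{jl})^2\int_0^1(1-s)\,\nu''(\pi_{jl}+s(Q_{jl}-\pi_{jl}))\,ds$. Since $P$ is even, this integral is positive and continuous for $Q_{jl}\in[-1,1]$ and $\pi_{jl}\in[q_*/2,1]$. It is therefore bounded below by a positive constant. As $L$ is Lipschitz,
$$\Xi(Q,\pi)\ge c|Q-\pi|^2-C|\lambda||Q-\pi|+\lambda bL(\pi)\ge\lambda bL(\pi)-C'\lambda^2.$$
By the second property of cascades and (B.8), $\frac12\mathbb E\langle L(\pi(\alpha\wedge\tilde\alpha))\rangle_t=\Lambda(u)$. Also $\frac12L(\pi(1))=p_u(1,u)+p_u(u,1)$. Hence $\varphi'(t)\le\lambda\Theta(u)+C\lambda^2$. With (B.12), this proves (B.11) and (B.10).

**Step 3: the sum rules.** Let $\langle\cdot\rangle_S$ be the average for $\omega\otimes\omega'$ conditioned on $S$. By Jensen's inequality, Lemma 5, (B.5) and (B.10),
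$$\lambda\,\mathbb E\langle B/N-\Theta(u)\rangle_S\le\mathbb EF_\lambda(S)-\mathbb EF_0(S)\le C\lambda^2+o(1).$$
Using both signs of $\lambda$, we get $|\mathbb E\langle B/N-\Theta(u)\rangle_S|\le C|\lambda|+o(1)$.

On the other hand, apply Lemma 4 on $S$ to each term of $B$, centred at negligible cost, with $f=1$ and $U^\circ=0$. By (B.1) and (B.9),
$$\mathbb E\langle B/N\rangle_S=b\,\mathbb E\big\langle p_u(1,u)+p_u(u,1)-p_u(Q_{11},Q_{21})-p_u(Q_{12},Q_{22})\big\rangle_S+O(\lambda^2)+o(1).$$
Subtracting the two estimates leaves only bounded observables, so Step 1 lets us remove the conditioning. Letting $N\to\infty$ and then $\lambda\to0$,
$$\mathbb E\big\langle p_u(Q_{11},Q_{21})+p_u(Q_{12},Q_{22})-\Lambda(u)\big\rangle\to0.$$

For choice I this is (2.4), since $\langle Q_{12}\rangle=\langle u\rangle$. For choice II, exchanging $\sigma$ and $\tilde\sigma$ fixes $Q_{11}$ and swaps $u$ with $Q_{21}$. Therefore
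$$\mathbb E\langle(Q_{11}-u)(Q_{21}-u)\rangle=\tfrac12\mathbb E\langle(Q_{21}-u)^2\rangle=D.$$
Exchanging $\tau$ and $\tilde\tau$ turns the second term into $D'$. This proves (2.5). ∎

### B.3 Proof of Lemma 2

By symmetry it suffices to bound $D$. We isolate the part of the first network that is uncorrelated with the second:
$$V_\mu=X_\mu-\frac{\mathbb E\,TT'}{\mathbb ET'^2}X'_\mu,\qquad V=\sum_\mu V_\mu.$$
By (B.1),
$$\mathbb EV_\mu(\tau)X'_\mu(\sigma)=0,\qquad\mathbb EV_\mu(\tau)X_\mu(\sigma)=d\,\mathbb E[T^2]\,\mathcal C(\tau,\sigma),\qquad|V_\mu|_2^2\le Cdw.\tag{B.13}$$

**Size of the errors.** We will apply Lemma 4 to $V_\mu(\tau)$, with $U$ the total class-$\mu$ energy of at most three replicas. We claim that its main term may be computed from (B.13), with an error of at most $(R/K)\,\mathbb E\langle|f|\rangle$, where
$$R\le C\sqrt{Nd}\quad\text{and}\quad R=o(Nd).\tag{B.14}$$
Clipping changes the covariances negligibly. If $Nd\to\infty$, take $U^\circ=0$. This gives $R=CK\kappa w\sqrt d$, which satisfies (B.14).

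Otherwise one network is storing. Write $X^{\rm L}$ for the other. Then $V_\mu$ equals either
$$X_\mu^{\rm L}-X_\mu^0\qquad\text{or}\qquad dX_\mu^0-\frac{X_\mu^{\rm L}-X_\mu^0}{1+v}.$$
For the term $dX^0_\mu$ take $U^\circ=0$. For the term $X_\mu^{\rm L}-X_\mu^0$, let $U^\circ$ be $U$ with $\hat X^{\rm L}_\mu$ replaced by $\hat X^0_\mu$. This choice is allowed because $\mathbb E[X_\mu^{\rm L}-X_\mu^0\mid\xi^\mu]=0$. It satisfies $|U-U^\circ|_2\le C\sqrt{dw}$ because clipping is a contraction. Hence $R=CK\kappa dw\le C\sqrt N\,d$, and (B.14) holds again.

**Second moment of $V$.** Let $s^2=\mathbb E\,\omega'(V^2)$. Removing class $\mu$ shows that $\mathbb E\,\omega'(V_\mu^2)\le Cdw$. Apply Lemma 4 to one replica of $\omega'$ with $f=V-V_\mu$. The main term vanishes by (B.13). Summing over $\mu$,
$$s^2\le CNd+R\,(s+C\sqrt{dw}),$$
so $s\le C\sqrt{Nd}$.

**Conclusion.** Take $x=(\sigma,\tau,\tau^\circ)$, where $\tau^\circ$ is a further sample of $\omega'$, and let $f=q(\sigma-\tau^\circ,\tau)$. Averaging first over $\sigma$ and $\tau^\circ$, and using the Cauchy–Schwarz inequality,
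$$|\mathbb E\langle fV(\tau)\rangle|\le s\sqrt{\mathcal E}\le C\sqrt{Nd\,\mathcal E}.$$
Put $\tilde u=q(\tilde\sigma,\tau)$. Lemma 4, together with (B.1), (B.13) and (B.14), gives
$$\frac{\mathbb E\langle fV(\tau)\rangle}{Nd}=b\,\mathbb E\langle f\,(u^P-\tilde u^P)\rangle+o(1)=\frac b2\,\mathbb E\langle(u-\tilde u)(u^P-\tilde u^P)\rangle+o(1).$$
The last step exchanges $\sigma$ and $\tilde\sigma$. By (2.3), both $u$ and $\tilde u$ exceed $q_*/2$ with probability tending to one. The right side is therefore at least $cD-o(1)$. Comparing the last two displays proves the lemma. ∎

### B.4 Proof of Lemma 3

Let $W_1=X_1-X_1^0$, and $W_\mu=\hat X_\mu-\hat X_\mu^0$ for $\mu\ge2$. Switch the classes from storing to learning one at a time, and let $\omega^{(\mu)}$ be the state just before class $\mu$ is switched. The relative entropy telescopes:
$$\mathrm{KL}(\omega^0\,\|\,\omega)=\sum_{\mu=1}^K\big[\ln\omega^{(\mu)}(e^{W_\mu})-\omega^0(W_\mu)\big].$$
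Neither $\omega^0$ nor $\omega^{(\mu)}$ depends on the flips $\chi^{\mu,a}_i$. By unbiasedness, $\mathbb E\,\omega^0(W_\mu)$ and $\mathbb E\,\omega^{(\mu)}(W_\mu)$ vanish for $\mu=1$ and are negligible for $\mu\ge2$.

For $\mu\ge2$ we have $|W_\mu|\le1$, so $\ln\omega^{(\mu)}(e^{W_\mu})\le\omega^{(\mu)}(W_\mu+W_\mu^2)$. Removing class $\mu$ gives $\mathbb E\,\omega^{(\mu)}(W_\mu^2)\le Cvw$. These classes therefore contribute at most $CKvw\le C'N/M$ in mean.

For $\mu=1$, $W_1(\sigma)$ is a centred function of $NM$ independent signs, each of which changes it by at most $C/M$. The bounded differences inequality gives $\mathbb Ee^{W_1(\sigma)}\le e^{CN/M}$. By Jensen's inequality, $\mathbb E\ln\omega^{(1)}(e^{W_1})\le CN/M$.

Thus $\mathbb E\,\mathrm{KL}(\omega^0\|\omega)\le CN/M$, and Pinsker's inequality concludes the proof. ∎

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
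2. D. J. Amit, H. Gutfreund, H. Sompolinsky, Phys. Rev. Lett. 55 (1985) 1530.
3. E. Gardner, *Multiconnected neural network models*, J. Phys. A 20 (1987) 3453.
4. D. Krotov, J. J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS 29 (2016).
5. A. Bovier, B. Niederhauser, *The spin-glass phase-transition in the Hopfield model with p-spin interactions*, Adv. Theor. Math. Phys. 5 (2001) 1001.
6. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
7. J. F. Fontanari, *Generalization in a Hopfield network*, J. Phys. France 51 (1990) 2421.
8. F. Alemanno, M. Aquaro, I. Kanter, A. Barra, E. Agliari, *Supervised Hebbian learning*, arXiv:2203.01304.
9. E. Agliari et al., *Dense Hebbian neural networks: a replica symmetric picture of unsupervised learning*, arXiv:2211.14067, and its supervised companion, arXiv:2212.00606.
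10. L. Albanese, A. Alessandrelli, A. Annibale, A. Barra, *Unsupervised and Supervised learning by Dense Associative Memory under replica symmetry breaking*, arXiv:2312.09638.
11. L. Albanese, A. Barra, P. Bianco, F. Durante, D. Pallara, *Hebbian learning from first principles*, arXiv:2401.07110.
12. M. Mézard, G. Parisi, M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific (1987).
13. A. J. Bray, M. A. Moore, Phys. Rev. Lett. 58 (1987) 57.
14. S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
15. W.-K. Chen, *Disorder chaos in the Sherrington–Kirkpatrick model with external field*, arXiv:1109.3249.
16. W.-K. Chen, *Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound*, arXiv:1501.06635.
17. W.-K. Chen, D. Panchenko, *An approach to chaos in some mixed p-spin models*, arXiv:1201.2198.
18. A. El Alaoui, A. Montanari, M. Sellke, *Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization*, FOCS (2022).
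19. E. Subag, *The geometry of the Gibbs measure of pure spherical spin glasses*, Invent. Math. 210 (2017) 135.
20. P. M. Aronow, P. Lopatto, *Overlap structure of mixed even p-spin models*, arXiv:2609.17442.
21. F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. 233 (2003) 1.
22. M. Talagrand, *The Parisi formula*, Ann. Math. 163 (2006) 221.
23. S. Ghirlanda, F. Guerra, J. Phys. A 31 (1998) 9149.
24. P. Carmona, Y. Hu, *Universality in Sherrington–Kirkpatrick's spin glass model*, Ann. Inst. H. Poincaré Probab. Stat. 42 (2006) 215.
25. A. Auffinger, W.-K. Chen, *The Parisi formula has a unique minimizer*, Commun. Math. Phys. 335 (2015) 1429.
26. A. Jagannath, I. Tobasco, *Some properties of the phase diagram for mixed p-spin glasses*, arXiv:1504.02731.
27. L. Breiman, *Bagging predictors*, Machine Learning 24 (1996) 123.
28. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).
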